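# LEXOR: Learning to Sample from Every Energy-Based Model by a Worst-Case to Average-Case Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to sample is the task of turning examples from a distribution into an efficient generator for it. For energy-based models, sampling without examples is NP-hard, but the known lower bounds that survive polynomially many examples are cryptographic. We ask how far worst-case hardness extends, and show that the boundary lies at the number of parameters. We propose Learned XOR Decoding (LEXOR), which replaces the NP oracle in hashing-based sampling by a decoder trained on the examples. If $\Sigma_2^P$ is easy on uniformly random inputs, LEXOR takes $O(s/\varepsilon)$ examples from **any** given energy-based model with an $s$-bit description. In polynomial time it returns an $\varepsilon$-accurate generator and a $(1\pm\varepsilon)$-estimate of the partition function. With unknown parameters and hidden units, $\tilde O(s/\varepsilon^2)$ examples suffice for the generator. Conversely, a learner for Ising models that uses $s^{1-\alpha}/\varepsilon$ examples, for any $\alpha>0$, would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

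## 1 INTRODUCTION

Learning to sample (Kearns et al., 1994) is the basic problem of generative modeling. A learner sees independent examples from a distribution and must output a small circuit that produces fresh ones. Many distributions of interest are *energy-based*: the weight of a configuration is easy to compute, but the normalizing constant is not. Examples are Ising models, uniform distributions over the solutions of a formula, and maximum entropy models of behavior (Ziebart et al., 2008).

This paper concerns the source of computational hardness for such models. Without examples, the answer is known. Sampling is NP-hard for bounded-degree Ising models (Sly and Sun, 2012), and an NP oracle suffices for every model (Jerrum et al., 1986). Examples change the problem, because they reveal low-energy configurations that the learner could not have found alone.

Earlier work shows that examples do not always help. De et al. (2015) proved hardness for satisfying assignments. Risteski and Vuong (2026) proved it for Ising models, even when the learner is given the parameters. Both results rest on cryptographic assumptions. In the other direction, Hirahara and Nanashima (2025) showed that efficiently samplable distributions can be learned if NP is easy on average. Their theorem starts from a small sampler for the target, which an energy-based model need not have. This leaves the following question.

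> Is learning to sample from energy-based models hard merely because NP is hard in the worst case, or does it require problems that are hard on average?

We show that the answer depends on the number of examples. We propose **LE**arned **XOR** Decoding (LEXOR), which ***reduces learning to sample, for every choice of parameters, to one $\Sigma_2^P$ problem on uniformly random inputs, using a number of examples linear in the size of the model***. With polynomially fewer examples, the task is as hard as NP in the worst case. For Ising models on $N$ spins with given parameters, the results are as follows.

| Ising models | Hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ | Easy if $\Sigma_2^P$ is easy on average |
|---|---|---|
| degree at most 6 | $N^{1-\alpha}/\varepsilon$ examples | $O(N\log N/\varepsilon)$ examples |
| any graph | $N^{2-\alpha}/\varepsilon$ examples | $O(N^2\log N/\varepsilon)$ examples |

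We do not expect $\Sigma_2^P$ to be easy on average. The right column is a reduction, and it says what any hardness proof in that range must establish. Our contributions are these:

- We give the reduction for all energy-based models. Its generator never violates a hard constraint and never exceeds a target probability by more than a factor $1+\varepsilon$. The reduction also estimates the partition function.
- We extend it to unknown parameters, hidden units and conditional models. For Ising models the sample size is then statistically optimal up to a logarithm.
- We prove the matching worst-case lower bounds. We also show that a learner with any polynomial sample size solves unique-witness search problems on average.

## 2 LEARNING TO SAMPLE

A *generator* is a circuit fed with uniform bits. It may output a failure symbol $\bot$. It is $\varepsilon$-*accurate* for $\mu$ if its law $P$ satisfies $\mathrm{TV}(P,\mu)\le\varepsilon$. Throughout, $0<\varepsilon<1$, $\log$ is in base two, and KL divergence is in nats.

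### 2.1 Energy-Based Models

A *model family* assigns to each string $\theta$ a polynomial-time computable dimension $1\le d\le|\theta|$ and a function
$$\mu_\theta(x)=\frac{F_1(\theta,x)}{F_2(\theta,x)},\qquad x\in\{0,1\}^d .$$
Here $F_1,F_2\in\#\mathrm P$, the ratio is zero when $F_2=0$, and $\sum_x\mu_\theta(x)\le1$ for every $\theta$. We call $\theta$ a *model* when this sum equals one.

The family is *energy-based* if $F_1=W_\theta(x)$ is a nonnegative integer computable in polynomial time and $F_2=Z_\theta=\sum_xW_\theta(x)$. Zero weights express hard constraints. The general definition also covers hidden units, for which $F_1=\sum_hW_\theta(x,h)$. It covers conditional models too, in which a context is drawn by a circuit and the weights are normalized separately for each context.

An *Ising model* on $x\in\{0,1\}^N$ has weights proportional to $(1+1/R)^{H(x)}$, where $H$ is a quadratic polynomial with integer coefficients. The integer $R\ge 1$ and the coefficients are bounded by $N^c$ for a fixed $c\ge3$. After clearing denominators this is an energy-based family. Descriptions have $O(N\log N)$ bits for bounded degree and $O(N^2\log N)$ bits in general.

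### 2.2 Average-Case Complexity

Our algorithms use the standard errorless notion of average-case easiness (Bogdanov and Trevisan, 2006).

**Assumption 1.** $\mathrm{Dist}\Sigma_2^P\subseteq\mathrm{AvgBPP}$.

In particular, every $L\in\Sigma_2^P=\mathrm{NP}^{\mathrm{NP}}$ has a randomized polynomial-time algorithm answering "yes", "no" or "unknown", with two properties. On every input it is wrong with probability at most $1/4$. On all but a $1/20$ fraction of the inputs of each length, it answers "unknown" with probability less than $1/4$.

Run this algorithm a large constant number of times, and reject if at least $3/8$ of the answers are "no". The resulting test $T$ satisfies
$$\Pr[T(u)\text{ accepts}]\ge0.99\ \text{ for all }u\in L,\qquad \Pr_{u\text{ uniform}}[u\notin L\text{ and }T(u)\text{ accepts}]\le0.1. \tag{1}$$

## 3 LEARNED XOR DECODING

Hashing-based samplers draw a random system $Ax=y$ over $\mathbb F_2$ and ask an NP oracle for a solution of large weight. We train a circuit to answer these requests. The construction uses two classical results.

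**Theorem 1.**

(a) (Stockmeyer, 1983; Jerrum et al., 1986.) *Every $\#\mathrm P$ function can be approximated within a factor $\sqrt2$, with failure probability $2^{-t}$, by a randomized algorithm with an NP oracle. The time is polynomial in $t$ and the input length.*

(b) (Goldreich and Levin, 1989.) *Let $w\in\mathbb F_2^D$, and let a randomized predictor output $\langle a,w\rangle$ with probability at least $1/2+\zeta$ on uniform $a\in\mathbb F_2^D$. Given $\zeta$ and access to the predictor, an algorithm running in time $\mathrm{poly}(D/\zeta)$ outputs $w$ with probability $\Omega(\zeta^2/D)$.*

Fix a model family, a description length $s$ and a dimension $d$. We group examples into *blocks* $w$ of $B$ examples, so a block has $D=dB$ bits and $\mu_\theta^B$ denotes its product law. The main theorem takes $B=1$. The other parameters are powers of two $n$ and $K$, an integer $\Delta\ge2\log n+2$, and
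$$m=\lceil2(s+8)/\Delta\rceil\le s+8 .$$

**The language.** Apply Theorem 1(a) to the numerator and denominator of $\mu_\theta^B(w)$, using a random string $\rho$, and call the resulting estimate $\hat\mu_\theta(w)$. We say $\rho$ is *good* if this estimate is within a factor two for all $w$ and all $\theta$ of length at most $s$ and dimension $d$. By a union bound, we can make $\rho$ good with probability at least $0.99$.

A *slot* is a pair $(A,y)\in\mathbb F_2^{K\times D}\times\mathbb F_2^K$. We say $\theta$ *explains* the slot if there is a block $w$ with $\hat\mu_\theta(w)>0$ such that
$$\hat k(w):=\lceil\log(1/\hat\mu_\theta(w))\rceil+\Delta\in\{1,\dots,K\}$$
and $Aw$ agrees with $y$ in its first $\hat k(w)$ coordinates.

An input to our language $L$ consists of $\rho$, $n$ slots, and ignored padding bits. The padding makes the input length determine $(s,d,B,n,K,\Delta)$. The input belongs to $L$ if some $\theta$ of length at most $s$ and dimension $d$ explains at least $m$ slots. Guessing $\theta$ and the blocks shows that $L\in\mathrm{NP}^{\mathrm{NP}}$. Let $T$ be its test from (1).

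**Planting examples.** To *plant* $(w,k)$ in a slot, draw $A$ uniformly, copy the first $k$ coordinates of $y$ from $Aw$, and draw the rest uniformly. For a list $\mathcal L=((w_1,k_1),\dots,(w_i,k_i))$, let $p(\mathcal L)$ be the probability that $T$ accepts when these pairs are planted in the first $i$ slots and all other bits are uniform. This probability can be estimated by simulation.

---
**Algorithm 1: LEXOR**

**Training** on blocks $w_1,\dots,w_n$. Put $\gamma=1/(8n)$ and let $\mathcal L_0$ be empty. For $i=1,\dots,n$:

1. Write $g_i(w,k)=p(\mathcal L_{i-1},(w,k))-p(\mathcal L_{i-1})$. Estimate each of $g_i(w_i,1),\dots,g_i(w_i,K)$ within $\gamma$, with failure probability at most $1/(n^2K)$.
2. Let $k_i$ be the largest $k$ whose estimate is at most $2\gamma$, or $0$ if there is none. Append $(w_i,k_i)$ to obtain $\mathcal L_i$.

**Decoder** $\mathrm{Dec}(A,y)$, for a system with $\ell\le K$ rows:

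3. Draw $i\in[n]$ and $j\in[K]$ uniformly. If $j>\ell$, return $0^D$.
4. Define a predictor on input $a$ as follows. Plant $\mathcal L_{i-1}$ afresh. In slot $i$, place the first $j-1$ equations of $(A,y)$, followed by the row $a$ with a uniform right-hand side $\sigma$. Draw all other bits uniformly. Predict $\sigma$ if $T$ accepts, and $1-\sigma$ otherwise.
5. Return the output of Theorem 1(b) for this predictor, with $\zeta=\gamma/(2K)$.
---

Training does not use $\theta$. To state its guarantee, put
$$q_\ell(w)=\Pr[\mathrm{Dec}(A,Aw)=w],\qquad \kappa(w)=\lceil\log(1/\mu_\theta^B(w))\rceil+\Delta+1 .$$
The probability is over uniform $A\in\mathbb F_2^{\ell\times D}$ and the coins of the decoder.

**Theorem 2.** *Let the training blocks be independent draws from any distribution $\xi$ on $\{0,1\}^D$. Let $\theta$ have length at most $s$ and dimension $d$. Put $q_0=c_0/(n^4K^4D)$ for a suitable absolute constant $c_0>0$, and let*
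$$U=\{w:\ q_\ell(w)<q_0\text{ for some }\ell\text{ with }\kappa(w)\le\ell\le K\}.$$
*Then $\mathbb E[\xi(U)]\le m/n$.*

The proof is in Appendix A. Training plants as many parities of each example as it can without the test noticing. The test must notice once $m$ examples have been planted beyond their code length under $\theta$. So for most examples it notices within $\kappa(w)$ parities, and a test that notices parities can be used to decode them.

### 3.1 Sampling and Counting with Linearly Many Examples

We first give the learner the parameters, as Risteski and Vuong (2026) do. The examples then carry no statistical information, and their value is purely computational. They only need to come from a distribution that covers the model.

**Theorem 3 (main).** *Under Assumption 1, every energy-based family has a learner with the following guarantee. It receives a model $\theta$ of length $s$, numbers $\varepsilon$ and $C\ge1$, and $O(Cs/\varepsilon)$ independent examples from any distribution $\nu$ with $\mu_\theta\le C\nu$ pointwise. In time $\mathrm{poly}(s,C,1/\varepsilon)$ it returns a generator with law $P$ and a number $\hat Z$. With probability at least $9/10$,*
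$$\mathrm{TV}(P,\mu_\theta)\le\varepsilon,\qquad P(x)\le(1+\varepsilon)\mu_\theta(x)\ \text{ for all }x\in\{0,1\}^d,\qquad|\hat Z-Z_\theta|\le\varepsilon Z_\theta .$$
*The generator never outputs a configuration of weight zero.*

Exact examples correspond to $C=1$. Taking $C=100$ allows the examples to be a mixture in which 99% come from an arbitrary other distribution.

The main difficulty is that the decoder succeeds with a small probability $q_\ell(x)$ that varies with $x$, which biases its outputs. However, once $x$ has been found, we can hash it again and count the attempts needed to decode it. The expected count is about $1/q_\ell(x)$, so accepting in proportion to the count removes the bias. Appendix B gives the details.

### 3.2 Unknown Parameters and Hidden Units

When the weights are unavailable, we cannot use them to correct the decoder. We instead train on blocks. The decoder then defines a distribution that covers the law of a block up to a polynomial factor. This loss is shared among the $B$ positions, so the conditional law at a typical position is accurate. We sample that conditional law with the following known result.

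**Theorem 4** (Impagliazzo and Luby, 1989; Håstad et al., 1999; Hirahara and Santhanam, 2017). *If $\mathrm{DistNP}\subseteq\mathrm{AvgBPP}$, there is a randomized algorithm $\mathrm{Inv}$ with the following property. For every circuit $f$ and $\eta>0$, it runs in time $\mathrm{poly}(|f|/\eta)$, and for uniform $r$ the pairs $(r,f(r))$ and $(\mathrm{Inv}(f,\eta,f(r)),f(r))$ are within total variation distance $\eta$.*

This combines two standard facts. The hypothesis excludes auxiliary-input one-way functions, and in their absence circuits can be inverted distributionally.

**Theorem 5.** *Under Assumption 1, every model family has a learner with the following guarantee. Suppose $\mathrm{KL}(\nu\|\mu_\theta)\le10^{-4}\varepsilon^2$ for some unknown model $\theta$ of length at most $s$. Given $s$, $\varepsilon$ and $O((s+\log(1/\varepsilon))/\varepsilon^2)$ independent examples from $\nu$, the learner runs in time $\mathrm{poly}(s/\varepsilon)$. With probability at least $9/10$ it returns an $\varepsilon$-accurate generator for $\nu$.*

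The proof is in Appendix C. For inverse-polynomial $\varepsilon$, the KL allowance absorbs the rounding of polynomially bounded real Ising parameters. The sample size then matches the minimax rate of Devroye et al. (2020) up to a logarithmic factor.

## 4 RELATED WORK

Sampling with an NP oracle goes back to Jerrum et al. (1986). Gomes et al. (2006) and Ermon et al. (2013) developed XOR-based samplers, and the sampler in Appendix B follows their outline. On the learning side, De et al. (2015) and Koehler et al. (2025) gave unconditional algorithms for structured classes. Kearns et al. (1994), De et al. (2015), and Risteski and Vuong (2026) gave cryptographic lower bounds.

The closest techniques come from meta-complexity; see Goldberg et al. (2026) for an overview. The idea of using an errorless heuristic as a test against compressible strings, and then reconstructing from that test, is due to Hirahara (2018). Hirahara (2020) extended it to descriptions that use oracles from the polynomial hierarchy. Hirahara and Nanashima obtained worst-case supervised learning under samplable input distributions (2021), average-case distribution learning in the absence of one-way functions (2023), and worst-case learning of efficiently generated sequences (2025).

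Our training loop is a mistake-bound form of the hybrid arguments behind symmetry of information (Hirahara, 2022) and the chain rule of Hirahara and Nanashima (2025). The last step of Theorem 5 is extrapolation in the sense of Impagliazzo and Levin (1990). A qualitative version of Theorem 5 could plausibly be assembled from these works, though we know of no such statement. We add learners for targets that are not assumed to have a sampler, the bias correction that yields pointwise bounds and the partition function, and the matching bounds at $s/\varepsilon$ examples.

Our lower bounds use an advice argument in the style of Ko (1983). They also use the designs of Nisan and Wigderson (1994) to tabulate witnesses of related instances, as Krajíček (2011) does.

## 5 LOWER BOUNDS

In this section the learner is given the parameters and exact examples. It may be a polynomial-size family of randomized circuits, and it need only succeed with probability $2/3$.

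### 5.1 Fewer Examples than Parameters

**Theorem 6.** *Fix $\alpha\in(0,1)$ and $\varepsilon=\varepsilon(N)$ with $N^{-O(1)}\le\varepsilon\le1/8$. Suppose a learner returns an $\varepsilon$-accurate generator in one of the following settings:*

(a) *for every Ising model on $N$ spins of degree at most 6, from $N^{1-\alpha}/\varepsilon$ examples;*

(b) *for every Ising model on $N$ spins, from $N^{2-\alpha}/\varepsilon$ examples.*

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof is in Appendix D. The converse also holds: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, circuits can run the sampler of Jerrum et al. (1986) with no examples at all.

Theorems 3 and 6 together locate the boundary. If Assumption 1 holds and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the optimal exponent of $N$ in the sample size is exactly 1 in case (a) and exactly 2 in case (b). Extending Theorem 6 to $N^{1+\alpha}/\varepsilon$ or $N^{2+\alpha}/\varepsilon$ examples, respectively, would prove that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ makes $\Sigma_2^P$ hard on average. That implication is a long-standing open problem.

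### 5.2 Any Polynomial Number of Examples

Some average-case assumption is needed in Theorem 3.

**Theorem 7.** *Fix a constant $\varepsilon<1/10$. Suppose a learner returns an $\varepsilon$-accurate generator for every Ising model of degree at most 6 from $\mathrm{poly}(N)$ examples. Let $V$ be an NP relation with at most one witness per instance. Then there are polynomial-size circuits such that, for all large $r$,*
$$\Pr_{x\in\{0,1\}^r}[x\text{ has a witness and the circuit does not find it}]\le10\varepsilon .$$

The proof is in Appendix E.

## 6 CONCLUSION

We introduced LEXOR and used it to determine how far worst-case hardness reaches in learning to sample. For Ising models, the task is equivalent to worst-case NP, for circuits, when there are polynomially fewer than $s/\varepsilon$ examples. With $O(s/\varepsilon)$ examples it reduces to an average-case problem, for every energy-based family.

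We have not identified the exact average-case assumption above the threshold. Errorless heuristics for $\Sigma_2^P$ are sufficient, and non-uniform heuristics for unique-witness search are necessary. The second level of the hierarchy enters only through the approximate counting in the definition of $L$. Whether NP suffices there remains open.

# Appendix

## A Proof of Theorem 2

**Lemma 1.** *We have $p(\mathcal L_0)\le1/4$. If at least $m$ entries of a list $\mathcal L$ satisfy $k_i\ge\kappa(w_i)$, then $p(\mathcal L)\ge3/4$.*

*Proof.* Fix a good $\rho$ and a description $\theta'$. It explains a uniform slot with probability at most
$$\sum_w2^{-\hat k(w)}\le2^{-\Delta}\sum_w\hat\mu_{\theta'}(w)\le2^{1-\Delta}.$$
The slots are independent, and $n2^{1-\Delta}\le2^{-\Delta/2}$. Hence some description explains $m$ slots with probability at most
$$2^{s+1}(n2^{1-\Delta})^m\le2^{s+1-m\Delta/2}\le2^{-7}.$$
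By (1), $p(\mathcal L_0)\le0.01+2^{-7}+0.1\le1/4$.

For the second claim, a good $\rho$ gives $\hat k(w_i)\le\kappa(w_i)\le k_i\le K$ for each of the $m$ entries. So $\theta$ explains their slots and the input lies in $L$. Therefore $p(\mathcal L)\ge0.99^2$. ∎

*Proof of Theorem 2.* Define
$$U_i=\{w:\ \kappa(w)\le K\text{ and }g_i(w,\kappa(w))<\gamma\}.$$

**The sets $U_i$ are small on average.** All training estimates are accurate with probability at least $1-1/n$. Suppose they are. Since $g_i(w,0)=0$, every round has $g_i(w_i,k_i)\le3\gamma$. Thus
$$p(\mathcal L_n)\le1/4+3n\gamma<3/4 .$$
By Lemma 1, at most $m-1$ rounds have $k_i\ge\kappa(w_i)$. If $w_i\in U_i$, the estimate at $k=\kappa(w_i)$ is at most $2\gamma$, so $k_i\ge\kappa(w_i)$. Hence at most $m-1$ rounds have $w_i\in U_i$.

The set $U_i$ is determined by $\mathcal L_{i-1}$, which is independent of $w_i$. Consequently
$$\sum_{i=1}^n\mathbb E[\xi(U_i)]=\mathbb E\,|\{i:w_i\in U_i\}|\le(m-1)+n\cdot\tfrac1n=m .$$
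It remains to prove that $U\subseteq U_i$ for every $i$.

**Points outside $U_i$ are decoded.** Let $w\notin U_i$ and $\kappa(w)\le\ell\le K$. Then $g_i(w,\kappa(w))\ge\gamma$, so some $j\le\kappa(w)$ satisfies
$$g_i(w,j)-g_i(w,j-1)\ge\gamma/K .$$
On input $(A,Aw)$, the decoder chooses this pair $(i,j)$ with probability $1/(nK)$. Condition on that choice.

Let $\pi_1$ be the probability that $T$ accepts in step 4 given $\sigma=\langle a,w\rangle$, and let $\pi_0$ be the probability given $\sigma\ne\langle a,w\rangle$. Both are averaged over $A$ and $a$. Planting $(w,j)$ gives acceptance probability $\pi_1$, and planting $(w,j-1)$ gives $(\pi_0+\pi_1)/2$. The predictor is therefore correct with probability
$$\tfrac12\pi_1+\tfrac12(1-\pi_0)=\tfrac12+g_i(w,j)-g_i(w,j-1)\ge\tfrac12+\gamma/K .$$
For fixed $A$ its advantage is at most $1/2$. So the advantage is at least $\zeta=\gamma/(2K)$ for at least a $\gamma/K$ fraction of matrices $A$. Theorem 1(b) now gives
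$$q_\ell(w)\ge\frac1{nK}\cdot\frac\gamma K\cdot\Omega\!\left(\frac{\zeta^2}D\right)\ge q_0 .$$
Thus $w\notin U$. ∎

## B Proof of Theorem 3

Write $W,Z,\mu$ for the weights, partition function and law of $\theta$. Take $B=1$ and choose:

- $n$, the least power of two with $n\ge320C(s+8)/\varepsilon$, and $\Delta=2\log n+2$;
- $K$, the least power of two with $K\ge d+\Delta+\log(1/\varepsilon)+8$;
- $\tau$, the least power of two with $\tau\ge q_0^{-1}\ln(16/\varepsilon)$.

All of these, and also $2^\Delta=4n^2$, are polynomial in $s$, $C$ and $1/\varepsilon$. Train the decoder on $n$ examples. Theorem 2 gives $\mathbb E[\mu(U)]\le Cm/n\le\varepsilon/320$. So with probability at least $19/20$,
$$\mu(U)\le\varepsilon/16. \tag{2}$$

**One trial.** For an integer $z$ and $W(x)>0$, put $\ell_z(x)=z-\lfloor\log W(x)\rfloor$. A *$z$-trial* proceeds as follows.

1. Draw $\ell\in[K]$ uniformly, draw a uniform system $(A,y)$ with $\ell$ rows, and let $x=\mathrm{Dec}(A,y)$.
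2. Fail unless $Ax=y$, $W(x)>0$ and $\ell=\ell_z(x)$.
3. Test whether $\mathrm{Dec}(A',A'x)=x$ for $\tau$ independent uniform matrices $A'$ with $\ell$ rows. Let $J$ be the index of the first success, or $\tau$ if there is none.
4. Output $x$ with probability $(J/\tau)\,W(x)\,2^{-\lfloor\log W(x)\rfloor-1}$, and fail otherwise.

The probability in step 4 is dyadic and at most one.

Fix $x$ with $W(x)>0$ and $\ell=\ell_z(x)\in[K]$, and write $q=q_\ell(x)$. The trial reaches step 3 with this $x$ with probability exactly $2^{-\ell}q/K$. Also $\mathbb E J=\sum_{t=0}^{\tau-1}(1-q)^t$, so $q\,\mathbb EJ=1-(1-q)^\tau$. Therefore
$$\Pr[\text{the trial outputs }x]=\frac{W(x)\phi_z(x)}{2K\tau\,2^z},\qquad\phi_z(x)=1-(1-q)^\tau\in[0,1]. \tag{3}$$
For all other $x$, (3) holds with $\phi_z(x)=0$. Let $Z_z=\sum_xW(x)\phi_z(x)$, which is at most $Z$. A trial succeeds with probability $a_z=Z_z/(2K\tau2^z)$.

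**One value of $z$ captures almost all the weight.** Let $z^*=\lceil\log Z\rceil+\Delta+2$. Every $x$ of positive weight satisfies
$$\kappa(x)\le\ell_{z^*}(x)\le\log(1/\mu(x))+\Delta+4 .$$
The points with $\mu(x)<2^{-d}\varepsilon/16$ have total mass at most $\varepsilon/16$. Every other point has $\ell_{z^*}(x)\le K$. If such a point is also outside $U$, then $\phi_{z^*}(x)\ge1-\varepsilon/16$. Under (2) it follows that
$$Z_{z^*}\ge(1-\varepsilon/4)Z,\qquad a_{z^*}\ge a_{\min}:=\frac1{K\tau2^{\Delta+5}} .$$

**Selecting $z$.** The integer $z^*$ lies in a known range of polynomial size. For every $z$ in this range, run trials to obtain an estimate $\hat a_z$ within $\varepsilon a_{\min}/64$ of $a_z$. Polynomially many trials make all estimates accurate with probability at least $19/20$, and they use no further examples.

Keep the values of $z$ with $\hat a_z\ge a_{\min}/2$. These include $z^*$. Put $\hat Z_z=2K\tau2^z\hat a_z$. Each kept value satisfies $|Z_z-\hat Z_z|\le(\varepsilon/32)\hat Z_z$. Choose the kept $z$ that maximizes $\hat Z_z$, and return $\hat Z=\hat Z_z$. Then
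$$Z\ge Z_z\ge\frac{1-\varepsilon/32}{1+\varepsilon/32}\,Z_{z^*}\ge(1-\varepsilon/3)Z ,$$
and hence $|\hat Z-Z|\le\varepsilon Z$.

**The generator.** Run $\lceil3a_{\min}^{-1}\ln(2/\varepsilon)\rceil$ independent $z$-trials. Return the first output, or $\bot$ if all of them fail. (If no $z$ was kept, always return $\bot$.) Since $a_z\ge a_{\min}/3$, we have $P(\bot)\le\varepsilon/2$. By (3),
$$P(x)\le W(x)/Z_z\le(1+\varepsilon/2)\mu(x).$$
Summing the positive part of $P-\mu$ gives $\mathrm{TV}(P,\mu)\le\varepsilon$. Step 2 excludes configurations of weight zero in all cases. ∎

## C Proof of Theorem 5

**Lemma 2.** *Let $Q$ be a distribution on blocks $w=(x_1,\dots,x_B)$. Let $Q_b$ be its conditional law at position $b$ given $x_{<b}$, and put $t_b=\mathrm{TV}(Q_b,\nu)$. For $\Gamma\ge1$, $\beta\in(0,1)$ and $w\sim\nu^B$,*
$$\Pr\Big[\nu^B(w)\le\Gamma Q(w)\ \text{ and }\ \sum_bt_b^2>\ln(\Gamma/\beta^2)\Big]\le\beta .$$

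*Proof.* Put $h_b=\sum_x\sqrt{Q_b(x)\nu(x)}$, a function of $x_{<b}$. Define
$$M(w)=\frac{\sqrt{Q(w)/\nu^B(w)}}{\prod_bh_b}$$
when $Q(w)\nu^B(w)>0$, and $M(w)=0$ otherwise. Summing out $x_B,\dots,x_1$ in turn gives $\mathbb E_{\nu^B}M\le1$. So $M\le1/\beta$ except with probability $\beta$. If also $\nu^B(w)\le\Gamma Q(w)$, then $\prod_bh_b\ge\beta/\sqrt\Gamma$. The claim follows from $t_b^2\le1-h_b^2\le-2\ln h_b$. ∎

*Proof of Theorem 5.* Put $\beta=1/100$, $\lambda=\lceil\log(2000s/\varepsilon)\rceil$, $\Delta=2\lambda+2$ and $B=\lceil c_1\lambda/\varepsilon^2\rceil$, where $c_1$ is a large absolute constant. Let $n$ and $K$ be the least powers of two with $n\ge100m$ and $K\ge2D+\Delta+160$. Since $n\le200(s+8)$, we have $\Delta\ge2\log n+2$, as required. Set
$$\Gamma=\frac{K2^{\Delta+2}}{q_0}\,\exp(\beta B\varepsilon^2+1/\beta).$$
This is polynomial in $s/\varepsilon$, because $B\varepsilon^2=O(\lambda)$.

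**The learner.** Train the decoder on $n$ blocks. Let $G$ be the circuit that draws $\ell\in[K]$ and a uniform system $(A,y)$ with $\ell$ rows, and outputs $\mathrm{Dec}(A,y)$. Let $Q$ be its law, and let $f_b(r)$ be the first $b-1$ positions of $G(r)$.

Draw one more block $w=(x_1,\dots,x_B)$ from the data, and draw $b\in[B]$ uniformly. The returned generator computes $r=\mathrm{Inv}(f_b,\eta,x_{<b})$ with fresh coins, where $\eta=\beta\varepsilon/(2\Gamma)$. It outputs position $b$ of $G(r)$.

The running time is polynomial. Since $m\le(s+8)/\lambda+1$, the number of examples is $(n+1)B=O((s+\lambda)/\varepsilon^2)$, as claimed.

**The last block is covered by $Q$.** Each of the following events has probability at most $\beta$:

1. $w\in U$, by Theorem 2.
2. $\nu^B(w)<\beta2^{-D}$, by counting.
3. $\ln(\nu^B(w)/\mu_\theta^B(w))>\beta B\varepsilon^2+1/\beta$.

For the third event, the negative part of the log-ratio has expectation at most $\mathbb E[\mu_\theta^B/\nu^B]\le1$. Its positive part therefore has expectation at most $\beta^2B\varepsilon^2+1$, and Markov's inequality applies.

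Outside events 2 and 3, $\log(1/\mu_\theta^B(w))\le D+B+152$, so $\kappa(w)\le K$. If event 1 also fails, then
$$Q(w)\ge\frac{2^{-\kappa(w)}q_0}K\ge\frac{q_0\,\mu_\theta^B(w)}{K2^{\Delta+2}}\ge\frac{\nu^B(w)}\Gamma. \tag{4}$$

**The conditional law is accurate.** Apply Lemma 2 conditionally on the training. Except with further probability $\beta$, the fraction of positions with $t_b>\varepsilon/2$ is at most
$$\frac{4\ln(\Gamma/\beta^2)}{B\varepsilon^2}\le4\beta+\frac{O(\lambda+\log c_1)}{c_1\lambda}\le5\beta$$
when $c_1$ is large enough.

**The inverter is accurate.** Let $e_b(u)$ be the total variation distance between $\mathrm{Inv}(f_b,\eta,u)$ and a uniform preimage of $u$. Theorem 4 gives $\mathbb E_Q[e_b]\le\eta$. The blocks that satisfy (4) and $e_b(x_{<b})>\varepsilon/2$ therefore have $\nu^B$-mass at most $\Gamma\cdot2\eta/\varepsilon=\beta$.

The failure probabilities sum to at most $3\beta+\beta+5\beta+\beta=1/10$. In the remaining case, the generator is within $t_b+e_b\le\varepsilon$ of $\nu$. ∎

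## D Proof of Theorem 6

We use the standard encoding of circuits by quadratic penalties. A *selection gate* outputs the sum of a fixed subset of wires $e_1,\dots,e_h$, where exactly one of these $h$ wires is 1 on every input.

**Lemma 3.** *Let $\Phi$ be a satisfiable circuit with AND, NOT, copy and constant gates, fan-out at most two, and at most $N$ inputs and gates in total. Let $\mu_0$ be the law of all wire values on a uniform accepted input, padded with zeros to $N$ bits. From $\Phi$ we can compute an Ising model on $N$ spins, of degree at most 6, that is within total variation distance $2^{-N}$ of $\mu_0$. Without the degree bound, selection gates and any fan-out are allowed.*

*Proof.* Use one spin per input or gate, and let $E$ be the sum of the following penalties:

- $ab-2(a+b)g+3g$ for $g=a\wedge b$;
- $(a+g-1)^2$ for $g=\neg a$, and $(a-g)^2$ for a copy;
- $(g-\sum_{a\in S}e_a)^2$ for a selection gate;
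- $g$ or $1-g$ to fix the constants, to fix the output to 1, and to fix the padding to 0.

Each penalty is a nonnegative integer. By induction along the circuit, $E=0$ exactly on the support of $\mu_0$. Take weights $2^{-2NE}$. The states with $E\ge1$ have total weight at most $2^{-N}$, which gives the distance bound. The coefficients are $O(N^2)$. In the bounded fan-out case, a spin has at most two neighbors from its own gate and two from each gate that it feeds. ∎

*Proof of Theorem 6.* Consider formulas with $r$-bit descriptions and exactly one satisfying assignment $v\in\{0,1\}^r$, where unused variables are set to zero. It suffices to find these assignments with polynomial-size circuits. The isolation reduction of Valiant and Vazirani (1986), followed by amplification and fixing of coins, then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**The model.** Take $k$ such formulas $\varphi_1,\dots,\varphi_k$, with assignments $v_1,\dots,v_k$, where $k$ is a power of four. Choose an integer $e\ge0$ so that $\pi=2^{-e}$ satisfies $8\varepsilon\le\pi<16\varepsilon$. For $t\in\{0,1\}^e$, let $\Phi(t,i,v)$ accept when
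$$(t=0\text{ and }v\text{ satisfies }\varphi_i)\quad\text{or}\quad(t\ne0\text{ and }v=0).$$
There is one accepted input for each pair $(t,i)$. The state $\omega_i$ that corresponds to $(0,i,v_i)$ has $\mu_0(\omega_i)=\pi/k$.

In case (a), the circuit looks up $\varphi_i$ with a multiplexer of size $O(kr)$. We can take $N=kr^{c}$ for an absolute constant $c$.

In case (b), write $i=(a,b)\in[\sqrt k]^2$ and convert $a$ to its indicator vector. Then $r\sqrt k$ selection gates output the formulas $\varphi_{(a,b')}$ for all $b'$, and a multiplexer chooses among them. We can take $N=\sqrt k\,r^c$.

In both cases, a sufficiently large $k=\mathrm{poly}(r)$ makes the learner's sample size $n$ satisfy $n\pi/k\le1/100$. The $e=O(\log N)$ extra inputs fit within these sizes for large $r$.

**Finding one assignment from the others.** Run the learner on the model of Lemma 3, but with examples drawn from $\mu_0$. With probability at least $2/3-n2^{-N}$, its generator $P$ satisfies
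$$\mathrm{TV}(P,\mu_0)\le2\varepsilon\le\pi/4 .$$
In that case at least half of the indices have $P(\omega_i)\ge\pi/(2k)$.

Choose $i$ uniformly and independently. The state $\omega_i$ occurs among the examples with probability at most $1/100$. So for large $r$, with probability at least $0.3$, it does not occur and yet $P(\omega_i)\ge\pi/(2k)$. Running the generator $4k/\pi$ times then reveals $v_i$ with probability at least $1-e^{-2}$.

This experiment can be carried out without knowing $v_i$. For each example, draw $(t,j)$ uniformly, abort if it equals $(0,i)$, and otherwise evaluate $\Phi$ on the corresponding accepted input. We obtain an efficient procedure that, given all the formulas and the assignments $(v_j)_{j\ne i}$, finds $v_i$ with probability at least $1/4$ over $i$ and its coins.

**Removing the other assignments.** Let $S$ be any nonempty set of uniquely satisfiable $r$-bit formulas. Draw $\varphi_1,\dots,\varphi_k$ independently and uniformly from $S$. By averaging, we can fix $i$, the other formulas with their assignments, and all coins, so that the procedure succeeds for at least a quarter of the choices $\varphi_i\in S$. This is a polynomial-size circuit with input $\varphi_i$.

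Remove the solved formulas from $S$ and repeat. Initially $|S|\le2^r$, so $O(r)$ circuits solve all of them. Run these circuits in parallel and return an output that satisfies the formula. ∎

## E Proof of Theorem 7

Let $q$ be a prime in $[r,2r]$, and let $h$ be a constant to be chosen. Index the $k=q^h$ polynomials $f_i$ of degree less than $h$ over $\mathbb F_q$ by their coefficients, and put
$$S_i=\{(a,f_i(a)):0\le a<r\}\subseteq\mathbb F_q^2 .$$
Distinct sets share fewer than $h$ points. For $z\in\{0,1\}^{\mathbb F_q^2}$, let $x_i=z|_{S_i}\in\{0,1\}^r$.

Pad witnesses to a common length. For a bit $t$, let $\Phi_z(t,i,v)$ accept when $i$ is a valid index and
$$(t=0\text{ and }V(x_i,v))\quad\text{or}\quad(t=1\text{ and }v=0).$$
For large $r$ this circuit has size at most $N=r^c$, where $c$ depends on $V$ but not on $h$. Let $n=\mathrm{poly}(N)$ be the learner's sample size, and put $M=\lceil\log(2/\varepsilon)\rceil$. Choose $h$ so that $k\ge4Mn/\varepsilon$.

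Apply Lemma 3. The law $\mu_0$ is uniform on between $k$ and $2k$ states. Each $x_i$ that has a witness contributes one state $\omega_i$ with $t=0$.

Run the learner $M$ times with independent examples. Except with probability $\varepsilon/2$, some run returns a generator $P$ with $\mathrm{TV}(P,\mu_0)\le2\varepsilon$. Since $\mu_0(\omega_i)\ge1/(2k)$, at most $8\varepsilon k$ of these states have $P(\omega_i)<1/(4k)$. Now run each generator $4kr$ times. For a uniform index $i$, the probability that $x_i$ has a witness that is not found is at most $8\varepsilon+\varepsilon/2+e^{-r}$.

Next, draw the examples uniformly from the support of $\mu_0$ with $\omega_i$ removed, if it exists. This changes the experiment by at most $Mn(2^{-N}+1/k)\le\varepsilon/2$ in total variation. For large $r$, the failure probability is now at most $10\varepsilon$, for every $z$.

Finally, take $z$ uniform. By averaging, fix $i$ and the bits of $z$ outside $S_i$ so that the same bound holds for uniform $x=x_i$. Each other instance $x_j$ now depends on fewer than $h$ bits of $x$. A table with at most $k2^h$ entries therefore records, for all possible values of those bits, whether $x_j$ has a witness and what it is.

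With this table, a polynomial-size circuit on input $x$ can build the model, simulate the examples, run the learner and its generators, and check the results with $V$. Fixing its random choices completes the proof. ∎
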